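\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,algorithm,algorithmic}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{definition}{\textbf{Definition}}[section]
\newtheorem{remark}{\textbf{Remark}}[section]
\def\X{\bm{\mathcal X}}
\def\Y{\bm{\mathcal Y}}
\def\L{\bm{\mathcal L}}
\def\R{\bm{\mathcal R}}
\def\I{\bm{\mathcal I}}
\def\M{\bm{\mathfrak M}}
\def\eps{\varepsilon}
\def\he{\hat\eta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp Convergence of Alternating Preconditioned Gradient Descent for Low-Tubal-Rank Tensor Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alternating Preconditioned Gradient Descent (APGD) estimates a low-tubal-rank tensor through a factorization whose rank may be too large. Liu, Han, Tang, Fan and Wang stated a local linear rate for losses that are $L$-smooth and $\mu$-strongly convex on low-rank tensors. Their statement needs a rebalancing step, a starting ball that shrinks with the condition number $\kappa$ of the target, and $O((L/\mu)^2\log(1/\epsilon))$ iterations. We determine the largest loss level below which APGD converges for every such loss. This level is explicit and depends neither on $\kappa$ nor on the excess rank. Below it, $O((L/\mu)\log(1/\epsilon))$ iterations suffice, and rebalancing can be omitted, which answers a question of those authors. For vanishing damping and step size $\eta\le 1/L$, the worst-case asymptotic contraction factor is exactly $(1-\eta\mu)^2$, the same as for gradient descent without a rank constraint. We also show that the earlier statement is false for large $L/\mu$: no ball of relative radius proportional to $\sqrt{\mu/L}$ guarantees convergence.
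\end{abstract}

\begin{IEEEkeywords}
t-SVD, over-parameterization, preconditioning, region of convergence, worst-case rate.
\end{IEEEkeywords}

\section{Introduction}
Many multiway signals, such as videos and hyperspectral images, become a stack of nearly low-rank matrices after a Fourier transform along one mode. The tubal-rank of Kilmer and Martin \cite{KM} measures this structure. To estimate such a signal, one minimizes a loss $f$ over tensors of small tubal-rank. A large singular value decomposition in every step can be avoided by solving
\begin{equation}\label{eq:prob}
\underset{\L\in\mathbb R^{n_1\times r\times n_3},\ \R\in\mathbb R^{n_2\times r\times n_3}}{\operatorname{minimize}}\ f(\L*\R^\top).
\end{equation}

Gradient descent on \eqref{eq:prob} is slow when the target $\X_\star$ is ill-conditioned or $r$ exceeds its rank \cite{FGD}. Liu et al.\ \cite{src} therefore proposed APGD, shown in Algorithm~\ref{alg}. Let $K=L/\mu$, and let $\sigma$ be the smallest nonzero singular value of $\X_\star$. Their main theorem \cite[Theorem~2]{src} assumes rebalancing after each half-step, small damping, and
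\begin{equation}\label{eq:ball}
\|\X_0-\X_\star\|_F\le \sigma\big/\sqrt{(1+4\kappa K)n_3}.
\end{equation}
At $\eta=1/L$ it asserts that the excess loss decays like $(1-1/(12K^2))^{2t}$. Removing the rebalancing step is left there as an open problem. This leads to the question studied here: \textbf{from which points does APGD converge, exactly how fast, and does it need rebalancing?}

\begin{algorithm}[h]
\caption{APGD \cite{src}, with optional rebalancing}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,1,2,\dots$}
\STATE $\L\gets\L-\eta\,\nabla f(\L*\R^\top)*\R*(\R^\top*\R+\lambda_t\I)^\dagger$; set $\X_{t+1/2}=\L*\R^\top$; optionally rebalance.
\STATE $\R\gets\R-\eta\,\nabla f(\L*\R^\top)^\top*\L*(\L^\top*\L+\lambda_t\I)^\dagger$; set $\X_{t+1}=\L*\R^\top$; optionally rebalance.
\ENDFOR
\end{algorithmic}
To rebalance is to replace $(\L,\R)$ by a pair with the same product and with $\L^\top*\L=\R^\top*\R$.
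\end{algorithm}

\subsection{Our contributions}
\begin{itemize}
\item We find the sharp sublevel set. APGD converges linearly whenever $f(\X_0)-f(\X_\star)<\psi(K)\mu\sigma^2/(2n_3)$, and it can be stuck at equality. The function $\psi$ equals $1$ for $K\le(11+5\sqrt5)/2$ and behaves like $27/K$ for large $K$.
\item We reduce the iteration count from order $K^2$ to order $K$, allow every step size below $2/L$, and determine the exact asymptotic rate for $\eta\le1/L$.
\item We remove rebalancing. This covers undamped APGD, damping proportional to the square root of the excess loss, and the damping rule used in the experiments of \cite{src}.
\item We construct a quadratic loss on which APGD fails from the ball \eqref{eq:ball}. Thus \cite[Theorem~2]{src} needs a correction, which our main theorem supplies.
\end{itemize}

\begin{table}[h]
\centering
\caption{Local guarantees for general losses. Iteration counts omit the factor $\log(1/\epsilon)$.}
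\begin{tabular}{lllll}
\hline
method & object & over rank & iterations & rebalancing\\ \hline
ScaledGD \cite{TMC} & matrix & no & $O(K)$ & not needed\\
PrecGD \cite{ZFZ} & PSD matrix & yes & $O(K^2)$ & not applicable\\
APGD as stated in \cite{src} & tensor & yes & $O(K^2)$ & needed\\
APGD, Theorem~\ref{thm:main} & tensor & yes & $O(K)$, sharp & not needed\\ \hline
\end{tabular}
\end{table}

\subsection{Related work}
\textbf{Preconditioned factorization methods.} ScaledGD \cite{TMC} has a rate free of $\kappa$ at the exact rank. Damping extends this to over-parameterized positive semidefinite (PSD) problems \cite{ZFZ}. D\'iaz, Jiang and Labassi \cite{DJL} treat asymmetric problems with a damped Gauss--Newton preconditioner. Undamped APGD for matrices appears in \cite{mat}; see Remark~\ref{rem:mat}. At the exact rank, Ma, Li and Chi \cite{MLC} showed that plain gradient descent needs no balancing term. Projected gradient descent converges globally when $r>r_\star(K-1)^2/4$ \cite{TZ}, at the price of a truncated SVD of a full-size matrix per step. Our guarantee is local, and it holds for every $r\ge r_\star$ and every $K$.

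\textbf{Sharp thresholds and exact rates.} For PSD matrix sensing, \cite{ZJSL,ZZ} relate spurious critical points to the angle between the error and the tangent space. Bi, Zhang and Lavaei \cite{BZL} obtain a large region of gradient dominance. Our Lemma~\ref{lem:align} and Theorem~\ref{thm:sharp}(a) build on this viewpoint, and we restrict the loss to a joint column space much as in \cite{TZ}. The exact rate of ordinary gradient descent is given in \cite{THG}. Descent inequalities that keep the gradients at both ends of a step are known for that method \cite{TV}, and worst-case bounds for cyclic block methods are studied in \cite{KGHN}. Our counterexample uses a gradient flow with a changing metric, in the spirit of the long curves of \cite{DDD}.

\section{Notations and preliminaries}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The orthogonal projector onto the range of $U$ is $P_U$, and $P_U^\perp=I-P_U$.

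For $\X\in\mathbb R^{n_1\times n_2\times n_3}$, let $X=\mathtt{bcirc}(\X)$ be the real block circulant matrix whose first block column lists the frontal slices. This map turns the t-product, transpose and pseudo-inverse into their matrix counterparts, and it multiplies inner products by $n_3$. The matrix $X$ is unitarily equivalent to the block diagonal matrix of the Fourier slices $\bar X^{(1)},\dots,\bar X^{(n_3)}$ \cite{KM}. Spectral projectors of $XX^\top$ and $X^\top X$ are again block circulant.

\begin{definition}[Ranks and singular values]
The multi-rank of $\X$ lists the ranks of its Fourier slices, and the tubal-rank is their maximum. The singular values of $\X$ are the nonzero singular values of $X$.
\end{definition}

\begin{definition}[Approximate balance]
A pair of matrices $(A,B)$ is \emph{balanced} if $A^\top A=B^\top B$. It is \emph{$b$-balanced} if some $O$ with $\|O\|\le1$ satisfies $\|A-OB\|_F\le b$ and $\|B-O^\top A\|_F\le b$.
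\end{definition}
A balanced pair is $0$-balanced, with $O=AB^\dagger$. It satisfies $AA^\top=(XX^\top)^{1/2}$ and $BB^\top=(X^\top X)^{1/2}$ for $X=AB^\top$. Adding $\Delta$ to one factor of any pair raises $b$ by at most $\|\Delta\|_F$.

\section{Main results}
\subsection{Problem formulation and assumptions}
Let $\X_\star\ne0$ have tubal-rank $r_\star\le r$, smallest singular value $\sigma$ and largest singular value $\kappa\sigma$. Let $s_\star$ be the sum of its multi-rank. The total excess rank is $d=rn_3-s_\star$. Put $f_\star=f(\X_\star)$.

\begin{assumption}\label{ass}
The loss $f$ is differentiable, $\nabla f(\X_\star)=0$, and for some $0<\mu\le L$,
\[
\tfrac\mu2\|\X-\Y\|_F^2\le f(\X)-f(\Y)-\ip{\nabla f(\Y)}{\X-\Y}\le\tfrac L2\|\X-\Y\|_F^2
\]
whenever $\X,\Y$ lie in a linear subspace consisting of tensors of tubal-rank at most $2r$.
\end{assumption}
The hypotheses of \cite{src} imply Assumption~\ref{ass}. Define
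\begin{equation}\label{eq:psi}
\psi(K)=\min_{1\le\nu\le K}\frac{4\nu}{(1+\omega_\nu^2)^2},\qquad \omega_\nu=\sqrt{\frac{\nu(K+1-\nu)}K}\ge1 .
\end{equation}
Appendix~\ref{app:psi} shows that $\psi(K)=1$ exactly when $K\le(11+5\sqrt5)/2\approx11.09$, and that
\begin{equation}\label{eq:psib}
27/(K+27)\le\psi(K)\le\min\{1,27/K\}.
\end{equation}
We measure the initial loss by $\rho_0\ge0$ and the damping by $\theta_t\ge0$, where
\[
f(\X_0)-f_\star=\rho_0^2\,\frac{\psi(K)\mu\sigma^2}{2n_3},\qquad
\lambda_t=\theta_t\sqrt{\frac{2n_3(f(\X_t)-f_\star)}{\mu(d+1)}} .
\]

\subsection{Main theorem}
\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\rho_0<1$ and $0<\eta<2/L$, and put $\he=\min\{\eta,2/L-\eta\}$. Run APGD with rebalancing after an arbitrary, possibly empty, set of half-steps.
\begin{itemize}
\item[(a)] If all $\lambda_t=0$, then for any initial factors and all $t\ge1$,
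\[
f(\X_t)-f_\star\le\big(1-(1-\rho_0)^2\he\mu\big)^{2t-1}\,(f(\X_0)-f_\star).
\]
\item[(b)] Let the initial factors be balanced and let $\theta_t\le\theta<\infty$ for all $t$. Suppose that $(\theta_t)$ is nonincreasing, or that every iteration ends with rebalancing. Then
\[
f(\X_{t+1})-f_\star\le(1-c\,\he\mu)\,(f(\X_t)-f_\star)\qquad(t\ge0),
\]
where $c>0$ depends only on $\rho_0$, $\theta$ and $\eta/\he$.
\item[(c)] In case (a), and in case (b) when $(\theta_t)$ is nonincreasing with limit $0$,
\[
\limsup_{t\to\infty}\,(f(\X_t)-f_\star)^{1/t}\le(1-\he\mu)^2 .
\]
\end{itemize}
In every case $\|\X_t-\X_\star\|_F^2\le2(f(\X_t)-f_\star)/\mu$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:sketch} and Appendix~\ref{app:main}.
\end{IEEEproof}

Neither the loss level nor the rate for $\eta\le1/L$ can be improved.

\begin{theorem}\label{thm:sharp}
Fix $0<\mu\le L$ and $r\ge r_\star$. Let $\X_\star$ be any target with $r_\star<\min\{n_1,n_2\}$ whose singular value $\sigma$ occurs in the first Fourier slice.
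\begin{itemize}
\item[(a)] Some quadratic loss satisfying Assumption~\ref{ass} has a balanced starting point with $\rho_0=1$ such that $\X_t=\X_0$ for all $t$, for every step size and damping.
\item[(b)] Let $f=\frac\mu2\|\cdot-\X_\star\|_F^2$, $\eta\le1/L$ and $\eta\mu<1$. There are balanced starting points arbitrarily near $\X_\star$ from which every run covered by Theorem~\ref{thm:main} has $\inf_t\,(f(\X_t)-f_\star)/(1-\eta\mu)^{2t}>0$.
\end{itemize}
\end{theorem}

Moreover, the sublevel set cannot be replaced by a ball of the size \eqref{eq:ball}.

\begin{theorem}\label{thm:false}
For every $\epsilon>0$ there are a quadratic loss satisfying Assumption~\ref{ass}, with $n_3=r=r_\star=2$ and $\kappa=1$, and a balanced starting point of multi-rank $(2,2)$, such that
\[
\|\X_0-\X_\star\|_F\le\epsilon\,\sigma/\sqrt{Kn_3}
\]
but APGD with $\eta=1/L$ does not converge to $\X_\star$. This holds with or without rebalancing, whenever $\sup_t\lambda_t$ is sufficiently small.
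\end{theorem}
\begin{IEEEproof}
Theorems~\ref{thm:sharp} and~\ref{thm:false} are proved in Appendices~\ref{app:sharp} and~\ref{app:false}.
\end{IEEEproof}

\begin{remark}[\textbf{Initialization}]
The set $\rho_0<1$ contains every point of tubal-rank at most $r$ at distance less than $\sigma\sqrt{\psi(K)/(Kn_3)}$ from $\X_\star$. For $K\le11$ this radius is more than $2\sqrt\kappa$ times that of \eqref{eq:ball}. By \eqref{eq:psib}, condition \eqref{eq:ball} implies $\rho_0^2<(1+K/27)/(4\kappa)$. Hence our set contains the ball \eqref{eq:ball} whenever $K\le27(4\kappa-1)$. By Theorem~\ref{thm:false}, no correct theorem can cover that ball for all $K$.
\end{remark}

\begin{remark}[\textbf{Damping and rebalancing}]
The damping bound of \cite{src} forces $\theta_t\le1/(K+1)$ when $d\ge1$, and $\theta_t\le\sqrt5-1$ when $d=0$. Part (b) allows any constant bound. Since the loss never increases, every rule $\lambda_t=C(f(\X_t)-f_\star)^a$ with $a\ge1/2$ has nonincreasing $\theta_t$ and needs no rebalancing. For $a>1/2$, part (c) also applies. The experiments in \cite{src} use $a=1$. The constant $c$ is explicit in Appendix~\ref{app:main}. It is numerically small, especially without rebalancing, and we have not optimized it.
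\end{remark}

\begin{remark}[\textbf{Comparison with matrix APGD}]\label{rem:mat}
A starting radius of $0.1\sigma$ is asserted in \cite{mat} for all $K\le9801$. The construction for Theorem~\ref{thm:sharp}(a), with $n_3=1$ and $\nu=(K+1)/2$, gives a spurious fixed point at distance less than $4\sigma/\sqrt K$. That assertion therefore fails for $K\ge1600$.
\end{remark}

\subsection{Why the two half-steps must be analyzed together}
The argument in \cite[Lemma~6]{src} bounds each preconditioned partial gradient from below by the loss. No such bound holds. Take $n_3=r=1$, $X_\star=e_1e_1^\top$, $f(X)=\frac12\|X-X_\star\|_F^2$ and $X=(e_1+\epsilon e_2)e_1^\top$. Then $f(X)=\epsilon^2/2$, but the undamped update of the right factor sees only $\|P_X\nabla f(X)\|_F^2\le\epsilon^4$. Only the sum of the two partial gradients controls the loss. Since APGD evaluates them at different points, we need a descent inequality that brings them to the same point.

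\subsection{Proof sketch}\label{sec:sketch}
From now on we use block circulant matrices. Let $A,B,G$ represent $\L,\R,\nabla f(\X)$, and put
\[
F=n_3(f(\X)-f_\star),\quad E=X-X_\star,\quad e=\|E\|_F,\quad \eps=\sqrt{2F/\mu},\quad \rho=\frac{\eps}{\sigma\sqrt{\psi(K)}} .
\]
Then $F$ has gradient $G$ and satisfies Assumption~\ref{ass} with the same constants. In particular
\begin{equation}\label{eq:basic}
e\le\eps\le\rho\sigma,\qquad \ip GE\ge\tfrac\mu2(\eps^2+e^2).
\end{equation}
With $Q_{A,\lambda}=A(A^\top A+\lambda I)^\dagger A^\top$, a half-step reads $X^+=X-\eta\,\mathcal Q_\lambda G$. Here $\mathcal Q_\lambda G=GQ_{B,\lambda}$ in the first half-step and $\mathcal Q_\lambda G=Q_{A,\lambda}G$ in the second.

First, a half-step controls its partial gradient at both endpoints.
\begin{lemma}\label{lem:desc}
Let $0\le m<\mu$ and $\beta=1-\he m$. For any $\lambda\ge0$, a half-step satisfies
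\[
F-F^+\ge\frac\he2\Big(\ip G{\mathcal Q_\lambda G}+\frac1\beta\ip{G^+}{\mathcal Q_{\lambda/\beta}G^+}\Big).
\]
\end{lemma}

Second, below the critical level the gradient correlates with a part of the error that the factors can correct.
\begin{lemma}\label{lem:align}
Let $X$ have tubal-rank at most $r$, with $0<\rho<1$, and let $0\le\tau\le(1-\rho)\sigma/2$. Split the SVD as $X=U\Sigma V^\top+X_2$, where $\Sigma$ holds the singular values above $\tau$. Put $T_1=P_UE+P_U^\perp EP_V$ and $T=T_1+X_2$. Then $\operatorname{rank}X_2\le d$, $\|X_2\|_F\le e$, $\|T\|_F\le(1+2\rho)e$, and
\[
\ip GT\ge\Big(1-\frac{\rho\sigma}{\sigma-\tau}\Big)\ip GE .
\]
\end{lemma}

Third, this gives gradient dominance, even for unbalanced factors.
\begin{lemma}\label{lem:pl}
Let $X=AB^\top=A'B'^\top$ be two factorizations as in \eqref{eq:prob}, with $0<\rho<1$. Put $D^2=\ip G{Q_{A,\lambda}G}+\ip G{GQ_{B',\lambda}}$.
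\begin{itemize}
\item[(i)] If $\lambda=0$, then $D^2\ge2\mu(1-\rho)^2F$.
\item[(ii)] Let $\lambda\ge0$. Suppose that both pairs are $b$-balanced, and that they coincide or one of them is balanced. Then $D^2\ge2\mu\,\Gamma(\rho,\xi)F$, where
\[
\xi=\frac\lambda\eps\Big(\sqrt{d+1}+\frac{b^2}\sigma\Big),\qquad
\Gamma(\rho,\xi)=\Big(\frac{1-\rho}{1+\rho}\Big)^2\Big[(1+2\rho)^2+\frac{32\xi}{(1-\rho)^2}\Big]^{-1}\ge\frac{(1-\rho)^4}{128(1+\xi)} .
\]
\end{itemize}
\end{lemma}
These lemmas are proved in Appendices~\ref{app:desc}--\ref{app:pl}. Without rebalancing, the rate depends on the imbalance, and the imbalance depends on the distance the factors travel. A discrete Gr\"onwall argument bounds both at once.

\section{Analysis of stylized applications}
\subsection{Low-tubal-rank tensor factorization}
For $f=\frac12\|\cdot-\X_\star\|_F^2$ we have $L=\mu=\psi=1$. Theorems~\ref{thm:main} and~\ref{thm:sharp} then give the following.
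\begin{corollary}
The conclusions of Theorem~\ref{thm:main} hold for $0<\eta<2$ whenever $\|\X_0-\X_\star\|_F<\sigma/\sqrt{n_3}$, and this radius is optimal. The factor in part (c) is $(1-\eta)^2$, so convergence there is superlinear at $\eta=1$.
\end{corollary}

\subsection{Low-tubal-rank tensor recovery}
Let $f(\X)=\frac12\|\M(\X-\X_\star)\|_2^2$. Assume the tensor restricted isometry property: $|\,\|\M(\X)\|_2^2-\|\X\|_F^2|\le\delta\|\X\|_F^2$ for tubal-rank at most $2r$. Then Assumption~\ref{ass} holds with $\mu=1-\delta$ and $L=1+\delta$.
\begin{corollary}
Let $\X_0$ be a best tubal-rank-$r$ approximation of $\Y=\M^*\M(\X_\star)$, with balanced factors. If $\delta\le1/(4\kappa\sqrt{s_\star})$, then Theorem~\ref{thm:main} applies with $\rho_0^2\le5/12$.
\end{corollary}
\begin{IEEEproof}
Expanding $\|X_0-Y\|_F^2\le\|X_\star-Y\|_F^2$ gives $e^2\le2\ip E{Y-X_\star}$. The isometry property on the span of $X_0$ and $X_\star$ bounds this by $2\delta e\|X_\star\|_F$. Since $\|X_\star\|_F\le\kappa\sigma\sqrt{s_\star}$, we get $e\le\sigma/2$. Finally $K\le5/3$, so $\psi=1$ and $\rho_0^2\le Ke^2/\sigma^2\le5/12$.
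\end{IEEEproof}
\begin{remark}[\textbf{Sample size}]
The condition in \cite[Theorem~4]{src} is $\delta^{-2}\ge8r\kappa^2n_3(1+12\kappa)$. Sufficient sample sizes for Gaussian measurements scale as $\delta^{-2}$, so ours is smaller by a factor of order $\kappa\,rn_3/s_\star$.
\end{remark}

\section{Conclusion}
We have determined the largest sublevel set on which APGD is guaranteed to converge, together with its exact asymptotic rate, and we have shown that rebalancing is unnecessary for monotone damping rules. The analysis is local and does not treat random initialization. The largest admissible Frobenius ball for large $K$ also remains unknown. Its relative radius is at least of order $1/K$, and by Theorem~\ref{thm:false} it is not bounded below by any multiple of $1/\sqrt K$.

\appendices
\section{Preliminaries}\label{app:psi}
\emph{Interpolation.} Let $S$ be a subspace as in Assumption~\ref{ass}, and let $g_X$ be the projection onto $S$ of the gradient at $X$. For $0\le m\le\mu$, the function $F-\frac m2\|\cdot\|_F^2$ is convex and $(L-m)$-smooth on $S$. By \cite[Theorem~2.1.5]{Nes}, all $X,Y\in S$ therefore satisfy
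\begin{equation}\label{eq:interp}
\|g_X-g_Y-m(X-Y)\|_F^2\le2(L-m)\Big[F(X)-F(Y)-\ip{g_Y}{X-Y}-\tfrac m2\|X-Y\|_F^2\Big].
\end{equation}

\emph{Singular values.} Define the norm $\|Z\|_{(d)}=(\sum_{i\le d}\sigma_i(Z)^2)^{1/2}$. We use two classical inequalities \cite[Section~3.3]{HJ}. By Weyl's inequality, $\|H\|_{(d)}\le\|Z\|_{(d)}$ if $H$ is symmetric and similar to $Z$. By Horn's inequality and Cauchy--Schwarz, $\|Y^\top Z\|_{(d)}^2\le\|YY^\top\|_{(d)}\|ZZ^\top\|_{(d)}$.

\emph{The function $\psi$.} The choices $\nu=1$ and, for $K\ge3$, $\nu=K/3$ give the upper bound in \eqref{eq:psib}. We have $1+\omega_\nu^2=2+(\nu-1)(K-\nu)/K$. For $\nu=x^2>1$, the inequality $1+\omega_\nu^2\le2x$ is thus equivalent to $K\le x^2(x+1)/(x-1)$. The right side has minimum $(11+5\sqrt5)/2$, attained at $x=(1+\sqrt5)/2$. This identifies the range where $\psi=1$. For $K\ge11$, the lower bound follows from
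\[
\frac{(1+\omega_\nu^2)^2}{4\nu}=\frac1{4\nu}+\frac{K+1-\nu}{2K}+\frac{\nu(K+1-\nu)^2}{4K^2}\le\frac34+\frac{(K+1)^3}{27K^2}\le1+\frac K{27}.
\]

\section{Proof of Lemma~\ref{lem:desc}}\label{app:desc}
By symmetry, consider the first half-step. Let $S$ be the space of block circulant $Z$ with $Z=ZP_B$. It contains $X$ and $X^+$, and its elements have tubal-rank at most $r$. Choose an orthonormal eigenbasis of the map $Z\mapsto ZBB^\top$ on $S$. On a basis vector with eigenvalue $s>0$, the operator $\mathcal Q_\lambda$ acts as $p=s/(s+\lambda)$. Let $x,y$ be the corresponding coordinates of $G,G^+$, and put $h=\eta p$.

By \eqref{eq:interp}, $F-F^+$ is at least the sum over the basis of
\[
\Phi=hxy+\frac m2h^2x^2+\frac{((1-mh)x-y)^2}{2(L-m)}
=\frac{(1-2mh+mLh^2)x^2-2(1-Lh)xy+y^2}{2(L-m)} .
\]
If $h\le1/L$, then $1/(L-m)\ge h/(1-mh)$. Substituting this in the first expression gives
\[
\Phi\ge\frac h2\Big(x^2+\frac{y^2}{1-mh}\Big).
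\]
The second expression is invariant under $(h,y)\mapsto(2/L-h,-y)$. So in general the bound holds with $h$ replaced by $\min\{h,2/L-h\}$, which is at least $\he p$. The bound increases with $h$, and $p/(1-m\he p)=\beta^{-1}s/(s+\lambda/\beta)$. Summing over the basis proves the lemma.

\section{Proof of Lemma~\ref{lem:align}}
Put $s=\sigma-\tau$, $\rho'=\rho\sigma/s<1$, $N=P_U^\perp X_\star P_V^\perp$ and $n=\|N\|_F$. Then $T=E+N$. The $s_\star$-th singular value of $X$ is at least $\sigma-e>\tau$. Hence $\operatorname{rank}X_2\le d$, and $\|X_2\|_F\le e$ by the Eckart--Young theorem.

\emph{Step 1: the size of $N$.} Since $N=(P_U^\perp X_\star)X_\star^\dagger(X_\star P_V^\perp)$, we have $2\sigma\|N\|_*\le\|P_U^\perp X_\star\|_F^2+\|X_\star P_V^\perp\|_F^2$. Together with $\|X_2\|\le\tau$, this gives
\[
e^2\ge\|P_U^\perp X_\star P_V\|_F^2+\|P_UX_\star P_V^\perp\|_F^2+\|X_2-N\|_F^2\ge2s\|N\|_*-n^2 .
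\]
Also $\|N\|\le\tau+e\le s$, so $n^2\le s\|N\|_*$. It follows that $n\le e^2/s\le\min\{s,2\rho e\}$, which proves the bound on $\|T\|_F$. From $e^2\ge2sn-n^2$ and $n\le s$ we obtain
\begin{equation}\label{eq:n}
\frac ne\le\frac x{1+\sqrt{1-x^2}},\qquad x=\frac es .
\end{equation}

\emph{Step 2: the angle between gradient and error.} Let $S$ consist of the block circulant matrices whose range lies in that of $[X,X_\star]$. It contains $X$, $X_\star$ and $N$, and its elements have tubal-rank at most $2r$. Let $g$ be the projection of $G$ onto $S$, and put $p=\ip GE$ and
\[
J=\mu e^2+\|g-\mu E\|_F^2/(L-\mu).
\]
If $L=\mu$, then $g=\mu E$ and we put $J=\mu e^2$. Applying \eqref{eq:interp} with $m=\mu$ in both orders gives $J\le2F$ and $J\le2(p-F)$. Hence $J\le p$, and $y=J/(\mu e^2)$ lies in $[1,K]$. Put $\nu=K+1-K/y\in[1,K]$, so that $\omega_\nu^2=\nu/y$.

By the definition of $J$, we have $\|g\|_F^2=a+2\mu p$ with $a=(L-\mu)J-\mu Le^2\ge-\mu J$. The function $v\mapsto(a+2\mu v)/v^2$ is therefore nonincreasing for $v\ge J$. Thus
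\[
\frac{e^2\|g\|_F^2}{p^2}\le\frac{e^2(a+2\mu J)}{J^2}=\omega_\nu^2 .
\]

\emph{Step 3: conclusion.} By \eqref{eq:psi}, $ye^2\le\eps^2=\rho'^2s^2\psi\le\rho'^2s^2\,4\nu/(1+\omega_\nu^2)^2$. This says that $x\le\rho'x_\star$, where $x_\star=2\omega_\nu/(1+\omega_\nu^2)$. Now \eqref{eq:n} gives $n/e\le\rho'x_\star/(1+\sqrt{1-x_\star^2})=\rho'/\omega_\nu$. Therefore $\ip GT=p+\ip gN\ge(1-\rho')p$.

\section{Proof of Lemma~\ref{lem:pl}}\label{app:pl}
Let $p=\ip GE$. By \eqref{eq:basic}, $p\ge\mu\eps e$ and $p\ge\mu\eps^2/2$.

For (i), apply Lemma~\ref{lem:align} with $\tau=0$, so that $T=T_1$. The ranges of $A$ and $B'$ contain those of $U$ and $V$. Hence $(1-\rho)\mu\eps e\le\ip G{T_1}\le De$, which is the claim.

For (ii), take $\tau=(1-\rho)\sigma/2$ and put $\gamma=b/\sqrt\tau$. Define
\[
|Z|^2=\min\{\|Y\|_F^2+\|W\|_F^2:\ Z=AY+WB'^\top\}.
\]
Use orthonormal eigenbases of $AA^\top$ and $B'B'^\top$, with eigenvalues $\alpha_i^2$ and $\beta_j^2$. Then $|Z|^2=\sum Z_{ij}^2/(\alpha_i^2+\beta_j^2)$ and $D^2\ge\sum G_{ij}^2(\alpha_i^2+\beta_j^2)/(\alpha_i^2+\beta_j^2+\lambda)$, where $0/0=0$. When $|T|<\infty$, Cauchy--Schwarz gives
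\begin{equation}\label{eq:cs}
\ip GT^2\le D^2\big(\|T\|_F^2+\lambda|T|^2\big).
\end{equation}

\emph{Step 1: normalized factors.} Put $\hat A=\Sigma^{-1/2}U^\top A$, $\hat B=\Sigma^{-1/2}V^\top B$ and $\Delta=A-OB$. From $AA^\top=XO^\top+A\Delta^\top$ we get
\[
\Sigma^{-1/2}(\hat A\hat A^\top)\Sigma^{1/2}=V^\top O^\top U+\Sigma^{-1/2}\hat A\Delta^\top U .
\]
The first term has spectral norm at most $1$, and the second has Frobenius norm at most $\gamma\|\hat A\|$. Taking spectral radii gives $\|\hat A\|^2\le1+\gamma\|\hat A\|$. With Weyl's inequality we obtain
\[
\|\hat A\|\le1+\gamma,\qquad\|\hat A\hat A^\top\|_{(d)}\le\sqrt d+\gamma(1+\gamma).
\]
The same bounds hold for $\hat B$ and for the primed pair.

\emph{Step 2: the term $T_1$.} We have $U=A\hat B^\top\Sigma^{-1/2}$ and $V=B'\hat A'^\top\Sigma^{-1/2}$. Substituting these into $T_1$ gives $|T_1|^2\le(1+\gamma)^2e^2/\tau$.

\emph{Step 3: the term $X_2$.} If $(A,B)$ is balanced, then $|X_2|^2\le\|A^\dagger X_2\|_F^2=\|X_2\|_*\le\sqrt d\,e$. The case where $(A',B')$ is balanced is symmetric.

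Otherwise the pairs coincide, and $X_2=AMB^\top$ with $M=I-\hat B^\top\hat A$. Step 1 and Horn's inequality give $\|M\|_{(d)}\le2\sqrt d+\gamma(1+\gamma)$. In the singular vector bases of $A$ and $B$, the entries of $X_2$ are $\alpha_i\beta_j\tilde M_{ij}$, where $\tilde M$ is the corresponding compression of $M$. Using $\alpha_i^2+\beta_j^2\ge2\alpha_i\beta_j$ and $\operatorname{rank}X_2\le d$,
\[
|X_2|^2\le\tfrac12\sum_{i,j}(X_2)_{ij}\tilde M_{ij}\le\tfrac12e\|M\|_{(d)}\le e\big(\sqrt d+\tfrac12(1+\gamma)^2\big).
\]

\emph{Step 4: conclusion.} Since $e/\tau\le2\rho/(1-\rho)$ and $(1+\gamma)^2\le2+4b^2/((1-\rho)\sigma)$,
\[
|T|^2\le2|T_1|^2+2|X_2|^2\le e\Big(2\sqrt d+\frac{4(1+\gamma)^2}{1-\rho}\Big)\le\frac{16e}{(1-\rho)^2}\Big(\sqrt{d+1}+\frac{b^2}\sigma\Big).
\]
The two lower bounds on $p$ give $e^2\le p^2/(\mu\eps)^2$ and $e\eps\le2p^2/(\mu\eps)^2$. Hence
\[
\|T\|_F^2+\lambda|T|^2\le\frac{p^2}{\mu^2\eps^2}\Big[(1+2\rho)^2+\frac{32\xi}{(1-\rho)^2}\Big].
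\]
Lemma~\ref{lem:align} gives $\ip GT\ge p(1-\rho)/(1+\rho)$. Insert both estimates into \eqref{eq:cs} and use $\mu^2\eps^2=2\mu F$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $j$ range over $0,\frac12,1,\dots$. By Lemma~\ref{lem:desc}, $F_j$ is nonincreasing, so $\rho_j\le\rho_0$. We may assume that all $F_j>0$. The distance bound is part of \eqref{eq:basic}.

Fix $0\le m<\mu$ and write Lemma~\ref{lem:desc} as
\[
F_j-F_{j+1/2}\ge\tfrac\he2\big(o_j+\iota_{j+1/2}/\beta\big).
\]
Thus $o_j$ and $\iota_j$ are the gradient terms at $X_j$ of the outgoing and the incoming half-step. One involves a left factor and the other a right factor, so Lemma~\ref{lem:pl} bounds their sum. The two pairs in that lemma are the factors of $X_j$ before and after the optional rebalancing.

Put $h_j=F_j-\frac\he2o_j$. Then $F_{j+1/2}\le h_j\le F_j$ and $\beta h_{j-1/2}\ge\beta F_j+\frac\he2\iota_j$. Consequently
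\begin{equation}\label{eq:h}
o_j+\iota_j\ge2mF_j\quad\Longrightarrow\quad h_j\le\beta h_{j-1/2}.
\end{equation}

\emph{Part (a).} Take $m=(1-\rho_0)^2\mu$. Lemma~\ref{lem:pl}(i) and \eqref{eq:h} give $F_t\le h_{t-1/2}\le\beta^{2t-1}F_0$.

\emph{Part (b).} Take $m=0$, and put
\[
q=\he\mu,\quad\chi=\eta/\he,\quad\delta_t=1-F_{t+1}/F_t,\quad v_t=\sqrt{\eps_t/\sigma},\quad u_t=\chi v_t\sqrt{2q\delta_t}\le\sqrt2\chi .
\]
A half-step changes its factor by a matrix $\Delta$ with $\lambda\|\Delta\|_F^2\le\eta^2o_j$, because $\lambda s/(s+\lambda)^2\le s/(s+\lambda)$. Let $\ell_t$ be the sum of the Frobenius norms of the two changes in iteration $t$. Then $\lambda_t\ell_t^2\le4\eta^2(F_t-F_{t+1})/\he=\sigma\eps_tu_t^2$.

All pairs arising in iteration $t$ are $b_t$-balanced with $b_t=\sum_{i\le t}\ell_i$. If every iteration ends with rebalancing, we may take $b_t=\ell_t$. Put $z_t=b_t\sqrt{\lambda_t/(\sigma\eps_t)}$. In the rebalanced case, $z_t\le u_t$ and we set $w_t=0$. In the monotone case we set $w_t=\sum_{i<t}u_i$. Then $z_t=0$ if $\theta_t=0$, and otherwise
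\begin{equation}\label{eq:z}
z_t\le\sum_{i\le t}\sqrt{\theta_t/\theta_i}\;u_i\le w_t+u_t .
\end{equation}

If $F_{t+1/2}<F_t/4$, then $\delta_t>3/4$. Otherwise Lemma~\ref{lem:pl}(ii) applies at $X_{t+1/2}$ with $\xi\le2(\theta+z_t^2)$, and
\[
\delta_tF_t\ge\tfrac\he2(\iota_{t+1/2}+o_{t+1/2})\ge q\,\Gamma(\rho_0,\xi)F_t/4 .
\]
In both situations
\begin{equation}\label{eq:delta}
\delta_t\ge\frac{c_0q}{(1+w_t)^2},\qquad c_0=\frac{(1-\rho_0)^4}{512(1+2\theta+4\chi^2)} .
\end{equation}
This settles the rebalanced case with $c=c_0$.

In the monotone case, $\delta_t=1-(v_{t+1}/v_t)^4$ gives $\delta_tv_t\le4(v_t-v_{t+1})$. By \eqref{eq:delta},
\[
w_{t+1}-w_t=\chi\sqrt{2q/\delta_t}\;\delta_tv_t\le4\chi\sqrt{2/c_0}\,(1+w_t)(v_t-v_{t+1}).
\]
Iterating and using $v_0\le\sqrt{\rho_0}$ gives $1+w_t\le\exp(4\chi\sqrt{2\rho_0/c_0})$. Hence (b) holds with $c=c_0\exp(-8\chi\sqrt{2\rho_0/c_0})$.

\emph{Part (c).} Fix any $0\le m<\mu$. We know that $\rho_j\to0$. It suffices to show that $M_j=\max_{i\le j}\beta^{-2i}h_i$ is eventually constant. Then $F_t=O(\beta^{2t})$, and we let $m\uparrow\mu$.

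In case (a), this follows from Lemma~\ref{lem:pl}(i) and \eqref{eq:h}. In case (b) we have $\sum_iu_i<\infty$, so $z_t\to0$ by \eqref{eq:z} and dominated convergence. If $F_j\le\beta^{2j}M_{j-1/2}$, then $M_j=M_{j-1/2}$. Otherwise
\[
F_{j-1}\le h_{j-3/2}\le\beta^{2j-3}M_{j-1/2}\le\beta^{-3}F_j .
\]
Let $t=\lceil j\rceil-1$, so that $\eps_t\le\beta^{-3/2}\eps_j$. The dampings in $\iota_j$ and $o_j$ are at most $\lambda_t/\beta$, and raising a damping only lowers these terms. Lemma~\ref{lem:pl}(ii) therefore applies with $\xi\le\beta^{-5/2}(\theta_t+z_t^2)$, which tends to $0$. Since $\Gamma(0,0)=1$, the premise of \eqref{eq:h} holds for all large such $j$. Again $M_j=M_{j-1/2}$.

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
The first Fourier slice is real, and we modify only this slice. Let $\sigma uv^\top$ be a term of its SVD. Let $u',v'$ be unit vectors orthogonal to its column space and row space, respectively.

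\emph{Part (a).} Let $\nu\in[1,K]$ and $n=2\sigma/(1+\omega_\nu^2)\le\sigma$, and choose $\phi$ with $\sin^2\phi=n/\sigma$. Put $u_\phi=u\cos\phi+u'\sin\phi$, and define $v_\phi$ likewise. Obtain $X_0$ by replacing $\sigma uv^\top$ with $\sigma\cos^2\phi\;u_\phi v_\phi^\top$. With $W=-u_{\phi+\pi/2}v_{\phi+\pi/2}^\top$, we have
\[
\ip EW=n,\qquad e^2=n(2\sigma-n)=\omega_\nu^2n^2 .
\]
Put $G=\nu\mu nW$. The identity $\nu^2-(K+1)\nu+K\omega_\nu^2=0$ says that $G-\frac{L+\mu}2E$ and $\frac{L-\mu}2E$ have equal norms. So some symmetric orthogonal operator $\mathcal O$ maps the second to the first.

The operator $\mathcal H=\frac{L+\mu}2\,\mathrm{Id}+\frac{L-\mu}2\,\mathcal O$ has spectrum in $[\mu,L]$ and satisfies $\mathcal HE=G$. The loss $F(X)=\frac12\ip{X-X_\star}{\mathcal H(X-X_\star)}$ has $F(X_0)=\nu\mu n^2/2$. For the minimizer $\nu$ in \eqref{eq:psi}, this means $\rho_0=1$. Balanced factors of $X_0$ satisfy $GB=0$ and $G^\top A=0$, so APGD does not move.

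\emph{Part (b).} Replace $\sigma uv^\top$ with $xv^\top$, where $x=\sigma u+\epsilon u'$ and $0<\epsilon\le\sigma\sqrt\psi/3$. Then $e\le\sigma/3$ throughout the run. In the first slice, balanced factors have the form $A_0+\alpha xk^\top$ and $B_0+\alpha^{-1}vk^\top$. Here $k$ is a unit vector with $A_0k=B_0k=0$, the range of $A_0$ is orthogonal to $u,u'$, and the range of $B_0$ is orthogonal to $v$. Half-steps and rebalancing preserve this form. For some $p,p'\in[0,1]$, the two half-steps act by
\[
x\mapsto x-\eta\mu p\,(x-\sigma u),\qquad x\mapsto x-\eta\mu p'P_x(x-\sigma u).
\]
The first multiplies $\ip x{u'}$ by at least $1-\eta\mu$, and the second by at least $1-e/(\sigma-e)\ge1/2$. The errors $e$ are summable by Theorem~\ref{thm:main}. Hence $\ip{x_t}{u'}\ge C(1-\eta\mu)^t$ for some $C>0$.

\section{Proof of Theorem~\ref{thm:false}}\label{app:false}
An excess column doubles the speed of APGD along its own direction, because both half-steps act there. By turning this column slowly, we make the error grow while the loss decreases. The iterates then enter a trap. Symbols introduced in this appendix are local to it.

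\begin{lemma}\label{lem:ode}
For every $M>0$ there are a dimension $n\ge3$, unit vectors $\hat z,y_0\in\mathbb R^n$, a positive diagonal $n\times n$ matrix $H'$, and a PSD matrix $H$ of order $n+2$ with the following property. The solution of
\begin{equation}\label{eq:ode}
\dot z=-(I+P_y)Hz,\qquad\dot y=-(I+P_y)H'y,\qquad z(0)=e_1,\quad y(0)=y_0,
\end{equation}
satisfies $z(t)\to C(\hat z,1,1)$ for some $C\ge M$. In the first equation, $y$ is padded with two zeros.
\end{lemma}
\begin{IEEEproof}
The vector $y(t)$ is a positive multiple of $\exp(-tH')y_0$. So $P(t)=P_{y(t)}$ is unaffected by scaling $y_0$, and it converges exponentially to a projector $P_\infty$. We use two facts.

(F1) Fix $H$. Since $\frac d{dt}z^\top Hz\le-2\|Hz\|^2$, the speed $\|\dot z\|$ decays exponentially, uniformly over $P(\cdot)$. Hence the limit $z_\infty\in\ker H$ exists, and it is continuous under locally uniform convergence of $P(\cdot)$.

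(F2) Fix $P(\cdot)$ and a subspace $S\subset\ker H$. Replace $H$ with $H_\delta=H+\delta P_S^\perp$, whose kernel is $S$. As $\delta\downarrow0$, the new limit tends to the projection of $z_\infty$ onto $S$ in the inner product given by $W=(I+P_\infty)^{-1}=I-P_\infty/2$.

To see (F2), note that $W\dot z=-H_\delta z+O(\exp(-\gamma t)\|z\|)$ for some $\gamma>0$, uniformly in $\delta\le1$. By Gr\"onwall's inequality, $z^\top Wz$ is uniformly bounded. For $k\in S$, the quantity $k^\top Wz$ therefore changes by $O(\exp(-\gamma T))$ after time $T$. Now let $\delta\downarrow0$ on $[0,T]$, and then let $T\to\infty$.

Take $n=2m+1$, and start with $H=0$ and $\hat z=e_1$. We modify the system in $m$ rounds. Before round $i$, the unit vector $\hat z$ is supported on the first $2i-1$ coordinates. The kernel of $H$ is spanned by $\hat z$ and all later coordinate vectors, and $y_0$ vanishes on those later coordinates. Round $i$ has four operations, written in the frame $(\hat z,e_{2i},e_{2i+1})$.
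\begin{enumerate}
\item Give $y_0$ equal small positive entries at $2i$ and $2i+1$. Give $H'$ a common entry there, smaller than all earlier ones. Now $P_\infty$ projects onto $(0,1,1)$.
\item Shrink the part of the kernel within the frame to the span of $(10,2,2)$ and $(10,1,3)$. The projection in (F2) maps $(10,0,0)$ to $\frac{100}{104}(10,2,2)$.
\item Lower the entry $2i+1$ of $H'$ slightly. Now $P_\infty$ projects onto $(0,0,1)$.
\item Shrink the part of the kernel within the frame to the line through $(10,1,3)$, whose unit vector becomes the new $\hat z$. The projection maps $(10,2,2)$ to $\frac{210}{211}(10,1,3)$.
\end{enumerate}
By (F1), operations 1 and 3 move $z_\infty$ as little as we wish. Up to an arbitrarily small error, each round therefore multiplies the coefficient of $z_\infty$ along $\hat z$ by
\[
g=\frac{100}{104}\cdot\frac{210}{211}\cdot\frac{\sqrt{110}}{10}>1.003 .
\]
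After round $m$, shrink the kernel to the line through $(\hat z,1,1)$. Since $\hat z^\top W\hat z\ge1/2$, the projection of $g^m(\hat z,0,0)$ has coefficient at least $g^m/5$. Choose $m$ with $g^m/5>M$, and then take all errors small enough.
\end{IEEEproof}

\emph{Step 1: the loss.} Scale both initial vectors in \eqref{eq:ode} by $\epsilon/2$, which scales the solution. For large $M$, the limit is $z_\infty=2\alpha(\hat z,1,1)$ with $\alpha\ge4$. Fix this system and let $\zeta\downarrow0$. Constants in $O(\cdot)$ may depend on the system.

Take $n_1=n+1$, $n_2=3$ and $n_3=2$. The two Fourier slices are then arbitrary real matrices. Name their entries as follows, where the second slice is padded with zero rows:
\[
\bar X^{(1)}=\begin{bmatrix}1+\zeta s_1&\zeta s_2&0\\ \zeta x&\zeta y&0\end{bmatrix},\qquad
\bar X^{(2)}=\begin{bmatrix}a&\zeta c&0\\ \zeta b&w&0\\0&0&1\end{bmatrix},\qquad x,y\in\mathbb R^n,\quad z=(x,b,c).
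\]
The target has $a=1$ and all other variables zero, so $\sigma=\kappa=1$. On the whole tensor space, define
\[
F=\frac{\zeta^2}2\|E\|_F^2+\frac{\zeta^3}2\big(z^\top Hz+y^\top H'y+\|H'\|s_2^2\big)+\frac12\big(w-\alpha\zeta^2(b+c)\big)^2 .
\]
This quadratic satisfies Assumption~\ref{ass} with $\mu=\zeta^2$ and $L=1+O(\zeta)$. Start from $z(0)$ and $y(0)$, with all other variables at their target values. Then $e=\epsilon\zeta/\sqrt2\le\epsilon/\sqrt K$ for small $\zeta$, as required.

Up to a common rotation, balanced factors inherit the displayed block structure, and every step preserves it. Since $r=2$, the leading $2\times2$ block of $\bar X^{(2)}$ is singular. That is, $aw=\zeta^2bc$.

\emph{Step 2: APGD follows the flow.} Let $\lambda_t=0$, and consider the first $N=\lceil\zeta^{-3/2}\rceil$ iterations. Suppose for now that $z,y,s_1,(a-1)/\zeta$ are bounded by a large constant, that $y\ne0$, and that $|s_2|\le\|y\|$. Then both slices have rank $2$.

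In the first slice, the row projector is $\operatorname{diag}(1,1,0)$ and the column projector is $\operatorname{diag}(1,P_y)+O(\zeta)$. In the $2\times2$ block, both projectors are $\operatorname{diag}(1,0)+O(\zeta)$. The first and third terms of $F$ thus move the entries by $O(\zeta^3)$ per half-step. So one iteration gives
\begin{equation}\label{eq:euler}
z^+=z-\zeta(I+P_y)Hz+O(\zeta^2),\qquad y^+=y-\zeta(I+P_y)H'y+O(\zeta^2\|y\|).
\end{equation}
Meanwhile $s_1$ and $(a-1)/\zeta$ change by $O(\zeta^2)$, and $s_2^+=(1-2\zeta\|H'\|)s_2+O(\zeta^2\|y\|)$. Hence $y^+\ne0$, and $|s_2|/\|y\|$ increases by at most $O(\zeta^2)$.

By \eqref{eq:euler}, there is $\gamma>0$, depending only on $H$ and $H'$, such that
\[
\|H^{1/2}z^+\|\le(1-\gamma\zeta)\|H^{1/2}z\|+O(\zeta^2),\qquad\|y^+\|\le(1-\gamma\zeta)\|y\|.
\]
Between iterations $T/\zeta$ and $N$, the vector $z$ therefore moves by at most $C\exp(-\gamma T)+O(\zeta^{1/2})$. Here $C$ depends only on the fixed system. With $T=0$, these estimates verify the provisional bounds by induction for small $\zeta$.

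On each fixed interval $[0,T]$, the Euler scheme \eqref{eq:euler} converges to the solution of \eqref{eq:ode}. Letting $\zeta\to0$ and then $T\to\infty$, we find at iteration $N$ that $z=z_\infty+o(1)$. At that iteration, $H^{1/2}z$, $y$ and $s_2$ are $O(\zeta)$, while $s_1$ and $(a-1)/\zeta$ are $o(1)$. Also $w=(4\alpha^2+o(1))\zeta^2$, so the third term of $F$ is $o(\zeta^4)$. Thus $F=(6\alpha^2+o(1))\zeta^4$. For small $\zeta$, iteration $N$ satisfies
\begin{equation}\label{eq:trap}
F<7\alpha^2\zeta^4,\qquad b>\alpha a .
\end{equation}
The factors have full rank up to that time. By continuity, \eqref{eq:trap} also holds for all sufficiently small dampings.

\emph{Step 3: the iterates cannot return.} Join the later half-step iterates by line segments. On each segment one factor is fixed, so $aw=\zeta^2bc$ persists. By Lemma~\ref{lem:desc} and convexity, $F<7\alpha^2\zeta^4$ along the whole path. The first term of $F$ then forces $a=1+O(\zeta)$.

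If $b=\alpha a$ at some point of the path, then $w=\alpha\zeta^2c$. The third term of $F$ would equal $\alpha^4\zeta^4a^2/2$, which exceeds $7\alpha^2\zeta^4$ because $\alpha\ge4$. Hence $b>\alpha a$ forever. The target has $b=0$ and $a=1$, so APGD does not converge to it.

\end{document}
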